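# Kidney exchange and unreliable edges: On the limits of planning an endless path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online random graph model of kidney exchange with edge probability $p$, planning an altruistic chain ahead reduces the expected waiting time from the $\Theta(\frac1p\log\frac1p)$ of the greedy algorithm to $\Theta(\frac1p)$. Blum and Mansour obtained this gain in linear time. We determine how much of it survives when compatibility is only predicted, and is confirmed when the donor's turn comes. Each ordered pair has an independent, visible success probability $\pi$ of mean $p$, there are $R\le 1/(ep)$ altruistic donors, and $L=\ln\frac1{pR}$.

We show that (1) for every distribution of $\pi$, the optimal long-run expected waiting time is $\Theta(L/\mu)$, where $\mu=\mathbb E\min\{-\ln(1-\pi),L\}$; (2) if predicted edges fail with a fixed probability $f\in(0,1)$ and $pR\to0$, it is $(1+o(1))\frac{1-f}{\ln(1/f)}\cdot\frac Lp$, so no algorithm avoids the logarithm; and (3) in the setting of (2), an expected budget of $\kappa$ advance tests per patient restores waiting time $O(1/p)$ if $\kappa>\frac1{1-f}$, and does not if $\kappa<\frac1{1-f}$.

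## 1 Introduction

One altruistic donor can start an unending sequence of transplants, in which the partner of each recipient gives to the next patient. In the standard model for highly sensitized patients, one patient-donor pair arrives per time step, and each donor suits each patient with probability $p$. Extending the chain greedily gives expected waiting time $\Theta(\frac1p\log\frac1p)$ [2], because the chain keeps reaching donors who suit nobody in the pool. An algorithm that looks ahead can avoid these donors and reach the optimal order $1/p$ [1]. Blum and Mansour [5] showed that depth-first search is enough for this.

Looking ahead requires knowing the graph. In practice the graph is a prediction, and each edge must pass a final crossmatch. Pass rates as low as 30% have been reported [4]. A failed crossmatch does not end the chain, since the donor can try another patient, but it does spoil the plan. We ask whether the bound $O(1/p)$ can be extended to tolerate such failures.

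It cannot, and we find the bound that replaces it. We give each ordered pair a visible *score* $\pi$, its probability of being an edge. Scores are independent and identically distributed with mean $p$, so the true graph is the same as in [5]. The edges out of a node are learned when that node becomes the end of a path. For $R\le1/(ep)$ altruistic donors, put
$$L=\ln\frac1{pR},\qquad \mu=\mathbb E\min\{-\ln(1-\pi),\,L\}.$$
We prove that the optimal long-run expected waiting time is $\Theta(L/\mu)$, with absolute constants, for every score distribution. Under a tail condition on the scores (Definition 2.2), it is $(1+o(1))L/\mu$ as $pR\to0$.

The table gives some cases. A pair is *listed* if its score is positive, and $o(1)$ refers to $pR\to0$.

| Scores | Optimal expected waiting time |
|---|---|
| always 0 or 1 (the model of [5]) | $\Theta(1/p)$ |
| listed pairs fail with probability $f\le\frac12$, which may depend on $p$ | $\Theta\big(\frac1p(1+\frac{L}{\ln(1/f)})\big)$ |
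| listed pairs fail with a fixed probability $f\in(0,1)$ | $(1+o(1))\frac{1-f}{\ln(1/f)}\cdot\frac Lp$ |
| listed pairs have scores uniform on $(0,1)$ | $(1+o(1))\frac{L}{2p}$ |
| always $p$ (no information) | $(1+o(1))\frac Lp$ |

With one altruistic donor, waiting time $O(1/p)$ is therefore possible exactly when $f\le p^{\Omega(1)}$. For fixed $f$, planning gains only a constant factor over ignoring the predictions, and at $f=0.7$ the asymptotic saving is about 16%.

The reason for the formula is as follows. A path that gets stuck needs about $1/p$ arrivals to recover, so $R$ paths can afford to get stuck only $pR=e^{-L}$ times per transplant. A typical donor thus needs a set of waiting patients over which $-\ln(1-\pi)$ sums to $L$, and this takes a pool of size $L/\mu$. For the lower bound, we must show that choosing whom to keep in the pool does not help. For the upper bounds, we must keep such a set available to every donor while the chain consumes the pool. Our algorithm for arbitrary scores takes exponential time. The one that attains the leading constant uses $O(L/\mu)$ operations per arrival.

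We also consider testing pairs in advance, for fixed $f$ and $pR\to0$. An expected budget of $\kappa\le\frac1{1-f}$ tests per patient multiplies the optimal waiting time by $1-\kappa(1-f)+o(1)$. Any larger fixed budget brings it down to $\Theta(1/p)$.

### 1.1 Related work

Anderson et al. [1] proved that a single chain with known edges has optimal waiting time $\Theta(1/p)$. Ashlagi et al. [2] analyzed chains built by local search. Blum and Mansour [5] gave linear-time algorithms with waiting time $O(1/p)$, and a lower bound of $\Omega(1/p)$ for up to $1/p$ donors. They set aside donors who back out, since a withdrawal ends the chain under any algorithm. The logarithmic lower bounds in [2, 5] concern particular algorithms, while ours hold for all algorithms in our model.

Dickerson, Procaccia and Sandholm [6] studied edge failures in static random graphs and in dynamic simulations. Bidkhori et al. [3] allow failure probabilities to vary between edges. Molinaro and Ravi [11] study crossmatching in the query-commit model. Advance testing in a static pool is studied by Blum et al. [4] and McElfresh et al. [10], and [4] leaves the dynamic case for future work. We know of no earlier tight bound on the waiting time of chains with edge failures.

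We use several existing ideas. Alternating between old and new nodes comes from the `Batch` algorithm of [5]. The invariant in Section 5 is a weighted form of that of Friedman and Pippenger [8]. We combine it with Johannsen's roll-back idea and an initial deletion step, both as presented in [7]. Section 7 uses the depth-first search argument described in [9].

## 2 Model

At time $0$ there are $R\ge1$ altruistic donors, each of which starts a path. At each time $t=1,2,\dots$ a node $v_t$, representing a patient-donor pair, arrives. Each ordered pair $(u,v)$ of distinct nodes, where $u$ may be an altruistic donor, has a score $\pi(u,v)\in[0,1]$. The scores are drawn independently from a known distribution with mean $p>0$. Given the scores, each $(u,v)$ is an edge independently with probability $\pi(u,v)$. We assume throughout that $pR\le1/e$, so $L\ge1$.

The last node of a path is its *end*. A node is *served* when it is appended to a path, along an edge from the end. Until then it is *waiting*.

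Algorithms are online and may be randomized. They see a score once both nodes have arrived. They see whether $(u,v)$ is an edge once $u$ is an end and $v$ has arrived. In each time step they may serve any number of nodes, one after another, seeing the edges of each new end as they go.

An *advance test* reveals whether a chosen pair of waiting nodes is an edge, and it *succeeds* if so. Advance tests are allowed only where we say so.

### 2.1 Evaluation criteria

Let $q_t$ be the number of waiting nodes at the end of step $t$. Then $\sum_{t\le T}q_t$ is the total time that patients spend waiting up to time $T$.

**Definition 2.1.** The *expected waiting time* up to time $T$ is $W_T=\frac1T\sum_{t=1}^T\mathbb E q_t$. The optimum $W^*$ is the infimum of $\limsup_T W_T$ over all algorithms.

### 2.2 Weights

The *weight* of a pair is $X(u,v)=-\ln(1-\pi(u,v))\in[0,\infty]$. Given the scores, $u$ has no edge into a set $P$ with probability $\exp(-\sum_{v\in P}X(u,v))$.

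Write $X\wedge K=\min\{X,K\}$ and $\mu_K=\mathbb E[X\wedge K]$, so that $\mu=\mu_L$. From $1-e^{-x}\le x\le(1+x)(1-e^{-x})$ we get, for $K\ge1$,
$$p\le\mu_K\le(K+1)p,\qquad\text{and hence}\qquad \mu\le(L+1)e^{-L}\le1. \tag{1}$$

**Definition 2.2.** A family of instances with $L\to\infty$ is *light-tailed* if there is $K\ge1$, depending on the instance, with $K=o(\sqrt L)$ and $\mu_K=(1-o(1))\mu$.

The family with $\pi\equiv p$ is light-tailed, with $K=1$. So is any family in which the score of a listed pair has a fixed distribution of finite mean weight, with $K=L^{1/4}$.

## 3 Preliminaries: Random walks

Our algorithms act only at times $b,2b,\dots$, for some integer $b$. Round $k$ takes place at time $kb$, and $B_k$ is the block of $b$ nodes that arrived since the previous round.

When analyzing these algorithms, the *history* consists of the scores and edges that the algorithm has consulted, together with its random choices. A pair about which nothing has been consulted is *fresh*, and is independent of the history.

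**Lemma 3.1.** Suppose that whenever $q_{kb}\ge M$, round $k+1$ serves at least $1.5b$ nodes with probability at least $0.9$, given the history. Then $\mathbb Eq_t\le M+4b$ for all $t$.

*Proof.* Let $\Phi_k=\exp((q_{kb}-M)/b)$, so $\Phi_0\le 1$. If $q_{kb}<M$ then $\Phi_{k+1}\le e$. Otherwise the conditional expectation of $\Phi_{k+1}$ is at most $(0.9e^{-1/2}+0.1e)\Phi_k\le0.82\,\Phi_k$. By induction, $\mathbb E\Phi_k\le e/0.18<e^3$. Jensen's inequality gives $\mathbb Eq_{kb}\le M+3b$, and the queue grows by at most $b$ between rounds. ∎

## 4 Lower bound for any algorithm

Let $G_T$ be the number of successful advance tests up to time $T$.

**Theorem 4.1.**

(a) Every algorithm without advance tests has $\liminf_TW_T\ge0.3\,L/\mu$.

(b) In a light-tailed family, every algorithm with $\limsup_T\mathbb EG_T/T\le\sigma$ has $\liminf_TW_T\ge(1-\sigma-o(1))L/\mu$. The $o(1)$ term does not depend on the algorithm.

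For a node $u$ served by time $T$, let $P_u$ be the set of nodes waiting immediately after $u$ is served. For a nonnegative function $x$ of the score, define
$$\Sigma_T(x)=\sum_{u\text{ served by }T}\ \sum_{v\in P_u}x(u,v).$$
We first show that any algorithm must collect weight about $L$ per node. We then bound the weight that a small pool can supply.

**Lemma 4.2.** $\mathbb E\,\Sigma_T(X\wedge L)\ge L\,(T-\mathbb Eq_T-\mathbb EG_T)-T/e-e^LR$.

*Proof.* Call a served node $u$ *stuck* if it has no edge into $P_u$. A stuck node either is still an end at time $T$, or has an edge to a node that arrived while it was an end. In expectation, each arrival has $pR$ edges from the current ends. So the expected number of stuck nodes is at most $R+pRT$.

Let $\mathcal U$ be the set of served nodes $u$ for which no advance test of a pair $(u,v)$ succeeded. Then $|\mathcal U|\ge T-q_T-G_T$. Put $X_u=\sum_{v\in P_u}X(u,v)$.

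Condition on everything visible when the algorithm decides to serve a node $u\in\mathcal U$. The tested pairs out of $u$ are non-edges. The others are edges independently, with probabilities equal to their scores. So $u$ is stuck with probability at least $e^{-X_u}$, and therefore
$$\mathbb E\sum_{u\in\mathcal U}e^{-X_u}\le R+pRT.$$
Since $\max\{y,0\}\le e^{y-1}$ for all $y$,
$$\sum_{v\in P_u}(X(u,v)\wedge L)\ \ge\ X_u\wedge L\ \ge\ L-e^{L-1}e^{-X_u}.$$
Sum over $\mathcal U$, take expectations, and use $e^{L-1}pR=1/e$. ∎

**Lemma 4.3.** For bounded $x\ge0$, we have $\mathbb E\,\Sigma_T(x)\le2\,\mathbb E[x]\,TW_T$.

*Proof.* Suppose $v\in P_u$, and let $v_t$ be the later of $u$ and $v$ to arrive. The other one was among the $q_{t-1}$ nodes waiting when $v_t$ arrived. The $2q_{t-1}$ scores between $v_t$ and these nodes are independent of the past. Summing over $t\le T$ gives the bound. ∎

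The next lemma removes the factor 2. Describing the exact order of service would cost too much in a union bound, so we describe it only up to groups of $b$ nodes.

**Lemma 4.4.** Let $0\le x\le K$ and $0<\epsilon\le1$, and let $T$ be a multiple of the positive integer $b$. Then
$$\frac1T\,\mathbb E\,\Sigma_T(x)\le(1+\epsilon)\,\mathbb E[x]\,(W_T+2b)+\frac{3K}{\epsilon}\ln\frac{e(W_T+2b)}b .$$

*Proof.* List $v_1,\dots,v_T$ in order of service. Put the unserved nodes last and assign them service time $T$. If $t_i$ is the $i$th service time, then $t_i\ge i$ and $\sum_i(t_i-i)\le\sum_{t\le T}q_t$.

Cut the list into $n=T/b$ consecutive groups $S_1,\dots,S_n$ of size $b$. Let $U_k$ consist of the nodes that arrived by time $t_{kb}$ and are not in $S_1\cup\dots\cup S_{k-1}$. Its size is $m_k=t_{kb}-(k-1)b$. We have $S_k\subseteq U_k$, and $P_u\subseteq U_k$ for every served $u\in S_k$. Hence
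$$\Sigma_T(x)\le\Sigma':=\sum_k\sum_{u\in S_k}\sum_{v\in U_k\setminus\{u\}}x(u,v).$$
For $k<n$, every position $i$ in group $k+1$ has $t_i-i\ge m_k-2b$. Also $m_n=b$. It follows that
$$\mathbb E\,\frac1n\sum_km_k\le W_T+2b. \tag{2}$$

Call the sequence $(m_k,S_k)_{k\le n}$ a *pattern*. It determines each $U_k$, as the $m_k$ earliest nodes outside the previous groups. Give a pattern the mass
$$w=\prod_k\Big[m_k(m_k+1)\binom{m_k}b\Big]^{-1}.$$
The masses sum to at most 1. Both $m_k+1$ and $\binom{m_k}b$ are at most $(em_k/b)^b$, so $\ln(1/w)\le3b\sum_k\ln(em_k/b)$.

For a fixed pattern, $\Sigma'$ is a sum of at most $b\sum_km_k$ independent copies of $x$. Let
$$\Delta=\frac\epsilon K\Big(\Sigma'-(1+\epsilon)\,\mathbb E[x]\,b\sum_km_k\Big).$$
Since $e^y\le1+(1+\epsilon)y$ on $[0,\epsilon]$, we have $\mathbb Ee^\Delta\le1$. So the sum of $we^\Delta$ over all patterns has expectation at most 1.

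The same bound then holds for the single term belonging to the pattern that the algorithm produces. For this random pattern, Jensen's inequality gives $\mathbb E\Delta\le\mathbb E\ln(1/w)$. The lemma follows from (2) and the concavity of the logarithm. ∎

*Proof of Theorem 4.1.* Let $W=\liminf_TW_T$. We may assume $W\le L/\mu$. Put $b=\lceil1/\mu\rceil$, which is at most $2/\mu$ by (1). Since $TW_T$ is nondecreasing, $W_T\to W$ along some sequence of multiples of $b$.

The queue grows by at most one per step, so $q_T^2/2\le\sum_{t\le T}q_t$. Thus $\mathbb Eq_T=O(\sqrt T)$ along this sequence, and Lemma 4.2 gives, along it,
$$\liminf\ \tfrac1T\,\mathbb E\,\Sigma_T(X\wedge L)\ge(1-\sigma)L-1/e .$$
For (a), take $\sigma=0$. Lemma 4.3 gives $2\mu W\ge L-1/e\ge0.6L$.

For (b), apply Lemma 4.4 to $X\wedge K$ and Lemma 4.3 to $(X\wedge L)-(X\wedge K)$. We get
$$(1-\sigma)L-\frac1e\le(1+\epsilon)(\mu_KW+4)+\frac{3K}\epsilon\ln\big(e(L+2)\big)+2(\mu-\mu_K)W.$$
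With $\epsilon=L^{-1/4}$, the right side is $\mu W+o(L)$. ∎

## 5 The `Reserve` algorithm

We now match Theorem 4.1(a) for every score distribution. The difficulty is that serving a node takes it away from all the donors who were relying on it. `Reserve` therefore never serves a node on which a small set of future donors critically depends.

Let $D=10^6$, and let $C\ge D$ be a sufficiently large absolute constant. Rounds have length $N=\lceil CL/\mu\rceil$, and we put $m=N/100$. By (1),
$$pN\ge C/2,\qquad R\le N/C,\qquad N\le2CL/p=2CLRe^L. \tag{3}$$
If fewer than $N$ nodes were left waiting after the previous round, the round does nothing. Otherwise let $A$ be the $N$ oldest of them, and let $B$ be the new block. We call $A$ and $B$ the two *sides*. All pairs between the sides are fresh.

Write $X(u,v)\wedge L=g(\xi(u,v))$, where $g$ is nonincreasing and the $\xi(u,v)$ are independent and uniform on $(0,1]$. The algorithm obtains $\xi$ as the quantile of the score, breaking ties at random.

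For each $u\in A\cup B$ and each integer $j\ge0$ with $\theta_j:=D2^j/N\le1$, create a *request* $z=(u,j)$ of size $d(z)=2^j\le m$. Its neighborhood $\Gamma(z)$ consists of the nodes $v$ on the other side with $\xi(u,v)\in(\theta_j/2,\theta_j]$. For a set $Z$ of requests, let $d(Z)$ be its total size, $\Gamma(Z)$ the union of its neighborhoods, and $V(Z)$ the set of nodes that own its requests.

**Lemma 5.1.** With probability at least $0.99$, every set $Z$ of requests from one side with $d(Z)\ge m/2$ has $|\Gamma(Z)|\ge0.99N$.

*Proof.* It suffices to consider sets with $d(Z)\le N$. On each side their number is at most
$$e^N\sum_Ze^{-d(Z)}\le e^N\prod_j(1+e^{-2^j})^N\le e^{2N}.$$
The intervals $(\theta_j/2,\theta_j]$ are disjoint. So $\Gamma(Z)$ misses a fixed set $H$ of at least $0.01N$ nodes on the other side with probability at most
$$\exp\big(-|H|\,D\,d(Z)/(2N)\big)\le e^{-25N}.$$
A union bound over the side, $Z$ and $H$ gives failure probability at most $2e^{-22N}$. ∎

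If the conclusion of Lemma 5.1 fails, the round does nothing. Assume from now on that it holds.

The algorithm keeps a set $S\subseteq A\cup B$ of unavailable nodes, with at most $0.9N$ on each side. Let $\phi(Z)=|\Gamma(Z)\setminus S|-d(Z)$, which is a submodular function. If $d(Z)\ge m$, then one side contributes at least $m/2$ to $d(Z)$, and so $|\Gamma(Z)\setminus S|\ge0.09N=9m$. Thus
$$\phi(Z)>0\quad\text{whenever } m\le d(Z)\le2m. \tag{4}$$
The *current node* is the node served last on the path now being extended, if that node was served in this round. It belongs to $S$. A request is *live* if its owner is outside $S$ or is the current node. We maintain the invariant
$$\phi(Z)\ge0\quad\text{for every set $Z$ of live requests with } d(Z)\le m. \tag{5}$$

**Lemma 5.2.** There is an initial set $S$ of at most $2m$ nodes for which (5) holds.

*Proof.* Take a maximal $Z_0$ subject to $d(Z_0)\le m$ and $|\Gamma(Z_0)\setminus V(Z_0)|\le d(Z_0)$. Put $S=\Gamma(Z_0)\cup V(Z_0)$, so that $|S|\le2m$.

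Suppose that $Z$ violates (5). Then $Z$ is nonempty and disjoint from $Z_0$, and $Z'=Z\cup Z_0$ satisfies $|\Gamma(Z')\setminus V(Z')|\le d(Z')$. Maximality forces $d(Z')>m$, so $|\Gamma(Z')|\ge0.99N$. But $|\Gamma(Z')|\le2d(Z')\le4m$, a contradiction. ∎

Call $Z$ *tight* if its owners are outside $S$, $d(Z)\le m$, and $\phi(Z)=0$. Call a node of $(A\cup B)\setminus S$ *safe* if it is in the neighborhood of no tight set.

**Lemma 5.3.** Suppose (5) holds. Then:

(i) At least $0.09N$ nodes of $B$ are safe.

(ii) The total weight from the current node, if there is one, to the safe nodes on the other side is at least $\lambda:=(C/D-1)L$.

(iii) Adding any safe node to $S$ and making it the current node preserves (5).

*Proof.* If $Z_1$ and $Z_2$ are tight, then submodularity and (5) give $\phi(Z_1\cup Z_2)\le0$. By (4), the union has size less than $m$, so by (5) it is tight. Hence the union $Y$ of all tight sets is tight. This proves (i), because $|\Gamma(Y)\setminus S|=d(Y)\le m$.

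Let $z=(u,j)$ be a request of the current node. By (4) and (5), $\phi(Y\cup\{z\})\ge0$. So $\Gamma(z)$ contains at least $2^j$ safe nodes, each of weight at least $g(\theta_j)$. These neighborhoods are disjoint for different $j$. The total weight is therefore at least
$$\sum_j2^jg(\theta_j)=\frac ND\sum_j\theta_jg(\theta_j)\ge\frac ND\int_{\theta_0}^1g\ge\frac ND(\mu-\theta_0L)\ge\lambda .$$

For (iii), every request that is live after the move had its owner outside $S$ before it. Consider a set $Z$ of such requests with $d(Z)\le m$. If $Z$ was tight, $\phi(Z)$ does not change. Otherwise $\phi(Z)$ was at least 1 and drops by at most 1. ∎

The round starts from the set $S$ of Lemma 5.2 and handles the $R$ paths in turn. It extends a path to a safe node of $B$, and then repeatedly to a safe node on the other side, adding each served node to $S$. If the end has no edge to such a node, the path *stalls* and the round moves to the next path. The round stops once $\lceil1.5N\rceil$ nodes have been served or all paths have stalled.

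Each side contributes at most $(\lceil1.5N\rceil+R)/2$ served nodes. By (3), $S$ therefore never holds more than $0.9N$ nodes of a side.

**Theorem 5.4.** For every score distribution and every $R\le1/(ep)$, `Reserve` has $\mathbb Eq_t=O(L/\mu)$ for all $t$. Consequently $W^*=\Theta(L/\mu)$, with absolute constants.

*Proof.* When a path's turn begins, the pairs from its end to $B$ are fresh. By Lemma 5.3(i) and (3), it stalls at once with probability at most $e^{-0.04C}$. The edges out of a newly served node have not been consulted. By Lemma 5.3(ii), the path stalls there with probability at most $e^{-\lambda}$.

By (3), the expected number of stalls in the round is at most
$$Re^{-0.04C}+2Ne^{-\lambda}\le R\big(e^{-0.04C}+4CLe^{-(C/D-2)L}\big).$$
For large $C$ this is at most $0.02R$, uniformly in $L\ge1$. By Markov's inequality, all $R$ paths stall with probability at most $0.02$.

Together with Lemma 5.1, this shows that the round serves at least $1.5N$ nodes with probability at least $0.97$. Lemma 3.1 with $b=M=N$ gives $\mathbb Eq_t\le5N$. The lower bound is Theorem 4.1(a). ∎

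If listed pairs fail with probability $f$, then $\mu=\frac p{1-f}\min\{\ln\frac1f,L\}$. This gives the first two rows of the table, and $W^*=\Theta(L/p)$ when $f\ge\frac12$.

Every intermediate power of the logarithm also occurs. Fix $0<\alpha<1$, and let the weight of a listed pair exceed each $y\ge1$ with probability $y^{-\alpha}$. Then $\mu=\Theta(pL^{1-\alpha})$, so $W^*=\Theta(L^\alpha/p)$.

## 6 The `Safety-Net` algorithm

To obtain the leading constant, almost the entire pool must be available as a fallback at all times. `Safety-Net` leaves the last $N\approx L/\mu$ arrivals nearly untouched and serves older nodes whenever it can. It serves a node only after checking that the node has enough weight into the recent arrivals.

Consider a light-tailed family, with $K$ as in Definition 2.2. Fix an integer $\ell\ge10$, and put $\eta=1/\ell$ and $h=\ell^2$. The round length $b$ is the least multiple of $\ell$ that is at least $(1+8\eta)L/(h\mu_K)$. Put $N=hb$. By (1), as $L\to\infty$,
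$$pb\to\infty,\qquad R=o(b),\qquad b=O(LRe^L),\qquad N=(1+8\eta+o(1))L/\mu. \tag{6}$$
The *class* of $v_t$ is $t\bmod\ell$. In round $k$, the nodes of $B_{k-h+1},\dots,B_k$ are *young* and earlier nodes are *old*.

To *examine* a node $v$, form its *net*: the young nodes outside the class of $v$ that have never been examined. If the sum of $X(v,w)\wedge K$ over all $w$ in the net is at least $(1+3\eta)L$, then $v$ is *accepted* and served. Otherwise $v$ is *rejected*. A node rejected in round $k$ *rests* until round $k+h$.

To *scan* a set from an end $u$, go through its members one by one and examine those to which $u$ has an edge. Stop at the first acceptance. The scan *fails* if it exhausts the set without one.

A round begins by choosing a set $A$ of $3b$ old waiting nodes that belong to a single class and are not resting. If there is no such set, it does nothing. Otherwise it handles the paths in turn, as follows.

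1. From the end of the path, scan the nodes of $B_k$ that have not been examined. If this fails, the path stalls.
2. From the newly served node $u$, scan the nodes of $A$ that have not been examined in this round. If this fails, scan the net with which $u$ was accepted. If that also fails, the path stalls. Otherwise repeat step 2.

Call an examination *costly* if it concerns a young node or ends in rejection. The round halts as soon as $\lceil1.5b\rceil$ nodes have been served, or $\eta b$ costly examinations have been made, or all paths have stalled.

These caps give three deterministic bounds. A round makes at most $2b$ examinations. At most $\eta N$ nodes are resting at any moment. At most $\eta N$ young nodes have been examined, so every net has at least $(1-2\eta)N$ members.

**Lemma 6.1.** Given the history, each examination ends in rejection with probability at most $\beta:=\exp(-\eta^2L/(2K))$.

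*Proof.* Any previous examination of $v$ took place at least $h$ rounds earlier, and involved only nodes that are now old. So the pairs from $v$ to its net are fresh.

Their truncated weights are independent and lie in $[0,K]$. The mean of their sum is at least $(1-2\eta)(1+8\eta)L\ge(1+\eta)(1+3\eta)L$. The Chernoff bound for the lower tail gives the claim. ∎

Since $K=o(\sqrt L)$, we have $\beta e^K\to0$.

**Lemma 6.2.** Let $L$ be large. Given the history, a scan of $B_k$ or of $A$ fails with probability at most $e^{-pb/2}$. A scan of a net fails with probability at most $e^{-(1+2\eta)L}$.

*Proof.* In step 1 the scanned pairs are fresh, because $B_k$ arrived after the end was served.

In a scan of $A$ they are also fresh. If $u\in A$, they join nodes of the same class, and examinations ignore such pairs. If $u$ is young, it was examined only once, in this round, against young nodes.

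In both cases at least $0.9b$ nodes are scanned. By Lemma 6.1, each stops the scan with conditional probability at least $(1-\beta)p$. This gives the first bound.

When the net of $u$ is scanned, none of its members has been examined, since only old nodes were examined after $u$ was accepted. The scores of the scanned pairs have been consulted, but their edges have not. So a member $v$ stops the scan with conditional probability at least $(1-\beta)\pi(u,v)$. With $x=X(u,v)\wedge K$,
$$1-(1-\beta)\pi(u,v)\le e^{-x}\big(1+\beta(e^x-1)\big)\le e^{-(1-\beta e^K)x}.$$
The values $x$ sum to at least $(1+3\eta)L$ over the net, and the second bound follows. ∎

**Theorem 6.3.** Consider a light-tailed family and any $\epsilon>0$. For a suitable $\ell$ and all large $L$, `Safety-Net` has $\mathbb Eq_t\le(1+\epsilon)L/\mu$ for all $t$, and uses $O(L/\mu)$ amortized operations per arrival. Consequently $W^*=(1+o(1))L/\mu$.

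*Proof.* Suppose that at least $M=(1+4\eta)N$ nodes were left waiting after the previous round. At most $N$ of them are young and at most $\eta N$ are resting. At least $3\eta N=3\ell b$ others remain, so the set $A$ exists.

The expected number of rejections in the round is at most $2\beta b$. A young node is accepted only in step 1 or after a failed scan of $A$. So the expected number of costly examinations is at most
$$2\beta b+R+2be^{-pb/2}=o(b).$$
By Lemma 6.2 and (6), the expected number of stalls is at most
$$Re^{-pb/2}+2be^{-(1+2\eta)L}=o(R).$$
By Markov's inequality, the round halts because of costly examinations or stalls with probability $o(1)$. Otherwise it serves at least $1.5b$ nodes.

Lemma 3.1 gives $\mathbb Eq_t\le M+4b\le(1+5\eta)N$. By (6), this proves the bound when $\ell$ is large enough.

A round makes $O(b)$ examinations and scans. Each examination takes $O(N)$ operations, as does each scan apart from its examinations. The lower bound on $W^*$ is Theorem 4.1(b) with $\sigma=0$. ∎

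Suppose that listed scores have a fixed distribution of finite mean weight. Then Theorem 6.3 reads
$$W^*=(1+o(1))\,\frac{\mathbb E[\pi]}{\mathbb E[-\ln(1-\pi)]}\cdot\frac Lp ,$$
which gives the third and fourth rows of the table. The case $\pi\equiv p$ gives the last row. That row is also the optimum, for any score distribution, among algorithms that ignore the scores.

## 7 Advance tests

Now let listed pairs fail with a fixed probability $f\in(0,1)$. Let $W^*_\kappa$ be the optimum over algorithms whose expected number of advance tests up to time $T$ is at most $\kappa T+o(T)$.

**Lemma 7.1.** For every $\epsilon\in(0,0.01]$, there is an algorithm with $\mathbb Eq_t=O_\epsilon(1/p)$ for all $t$ that makes at most $\frac{1+2\epsilon}{(1-\epsilon)(1-f)}T$ advance tests in expectation up to time $T$.

*Proof.* Use one path, and rounds of length $b=\lceil C/p\rceil$ with $C$ large in terms of $\epsilon$. Put $s=\lceil\epsilon b\rceil$. A round is *active* if at least $b$ nodes were left waiting after the previous one. In an active round, let $A$ be the $b$ oldest of them and let $B$ be the new block.

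Run depth-first search on the pairs between $A$ and $B$. The node on top of the stack tests its untested listed pairs to unvisited nodes on the other side, one at a time. A success pushes the target. The top node is popped when no such pair is left. If the stack is empty, push any unvisited node. Stop when the stack holds $\lceil1.5b\rceil+s$ nodes or when $s$ nodes have been popped.

The stack alternates between the sides, so each side always has at least $0.2b$ unvisited nodes. A popped node has no edge to an unvisited node on the other side. Stopping after $s$ pops therefore requires sets of sizes at least $\epsilon b/2$ and $0.2b$, on opposite sides, with no edge from the first to the second. This has probability at most $2\cdot4^be^{-0.1\epsilon Cb}$.

Otherwise the stack is a path of confirmed edges, and at least $\lfloor s/2\rfloor$ of its first $s$ nodes lie in $B$. The current end has an edge to one of these with probability at least $1-e^{-\epsilon C/3}$. In that case we serve the stack from that node on.

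For large $C$, an active round thus serves at least $1.5b$ nodes with probability at least $1-\epsilon$. Lemma 3.1 gives $\mathbb Eq_t\le5b$.

An active round makes at most $\lceil1.5b\rceil+2s\le1.5(1+2\epsilon)b$ successful tests. At most $T$ nodes are served by time $T$, so $\mathbb EG_T\le\frac{1+2\epsilon}{1-\epsilon}T$. Each test succeeds with conditional probability exactly $1-f$, so the expected number of tests is $\mathbb EG_T/(1-f)$. ∎

**Theorem 7.2.** Fix $f\in(0,1)$ and $\kappa\ge0$, and let $pR\to0$. If $\kappa>\frac1{1-f}$, then $W^*_\kappa=\Theta(1/p)$. If $\kappa\le\frac1{1-f}$, then
$$W^*_\kappa=\big(1-\kappa(1-f)+o(1)\big)\,\frac{1-f}{\ln(1/f)}\cdot\frac Lp .$$

*Proof.* In the first case, the upper bound is Lemma 7.1 with $\epsilon$ small. The lower bound holds even when all edges are visible, by Theorem 4.1(a) with scores in $\{0,1\}$.

In the second case, put $\sigma=\kappa(1-f)$. A test of a new pair succeeds with conditional probability at most $1-f$, and repeating a test is useless. So Theorem 4.1(b) gives the lower bound.

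Since the budget is an expectation, one initial coin toss gives the upper bound. With probability $\rho=\sigma\frac{1-\epsilon}{1+2\epsilon}$, run the algorithm of Lemma 7.1. Otherwise run `Safety-Net`. This meets the budget, and its expected waiting time is at most $(1-\rho)(1+\epsilon)L/\mu+O_\epsilon(1/p)$. As $1/p=o(L/\mu)$ and $\epsilon$ is arbitrary, the theorem follows. ∎

## 8 Future Directions

Outside the light-tailed case we have determined only the order of the optimal waiting time, and our algorithm for that case is not efficient. The algorithmic embedding methods in [7] may lead to a polynomial-time version of `Reserve`.

Our upper bounds control the average waiting time. It would be interesting to add guarantees for individual patients, in the spirit of [5].

Finally, we assumed that failures are independent. A real crossmatch failure often carries information about the patient's other pairs, and it is open what replaces $\mu$ in that setting.
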